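\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\comb}{\mathcal{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Cau}{\mathsf{H}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\sloppy

\begin{center}
{\large\bf Asymptotics of Toeplitz determinants on homogeneous sets\\ and a Weyl--Berry law for Cantor sets with separated gaps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
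\end{center}
\vspace{15pt}

{\bf Abstract}: We consider the $n\times n$ Toeplitz determinant $Z_n(E)$ whose symbol is the indicator function of a closed subset $E$ of the unit circle, possibly with infinitely many gaps. When $E$ is homogeneous in the sense of Carleson, we prove that $\Delta_n(E)=n^2\ln\capa E-\ln Z_n(E)$ is a sum of one sine-kernel term per gap, up to an explicit error bound. The bound holds for all $n$, and its constant depends only on the homogeneity constant. For Cantor sets whose gaps are well separated and have a local Minkowski content in dimension $\alpha\in(0,1)$, we deduce that Widom's logarithmic correction is replaced by a term in $n^\alpha$, and we compute its coefficient. For every set that is regular for potential theory, we show that $\Delta_n(E)$ increases with the comb attached to $E$, and that $\Delta_n(E)/\ln n$ tends to one quarter of the number of gaps, finite or not.

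\section{Introduction: General setting and reformulation in terms of combs}
\subsection{General setting}

The object of this article is the Toeplitz determinant
\begin{equation}\label{Zn}
Z_n(E)=\det\left(\int_Ee^{i(p-q)\theta}\frac{d\theta}{2\pi}\right)_{1\le p,q\le n}
=\frac1{(2\pi)^nn!}\int_{E^n}\prod_{p<q}\left|e^{i\theta_p}-e^{i\theta_q}\right|^2d\theta_1\dots d\theta_n ,
\end{equation}
where $E$ is a closed subset of $\T=\R/2\pi\mathbb Z$. The same letter denotes its periodic lift to $\R$ and its image in the unit circle. The components $G_j=(a_j,b_j)$ of $\T\setminus E$ are the \emph{gaps}, with lengths $\ell_j$ and centers $\gamma_j$. Thus $Z_n(E)$ is the probability that a Haar unitary matrix has no eigenvalue in the gaps.

Let $\capa E$ be the logarithmic capacity of $E$, $\mu_E$ its equilibrium measure, $\rho_E=2\pi\,d\mu_E/d\theta$, and $g_E(z)=\int\ln|z-e^{i\theta}|\,d\mu_E(\theta)-\ln\capa E$ its Green function. The set is \emph{regular} if $\capa E>0$ and $g_E=0$ on $E$. It is \emph{$\delta$-homogeneous} \cite{Car} if it is nonempty and
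\begin{equation}\label{hom}
|E\cap(\theta-r,\theta+r)|\ge\delta r\qquad\text{for all }\theta\in E,\ 0<r\le\pi .
\end{equation}
Homogeneous sets are regular by Wiener's criterion. They include finite unions of arcs and many Cantor sets of positive length. We study the \emph{defect}
\begin{equation}
\Delta_n(E)=n^2\ln\capa E-\ln Z_n(E).
\end{equation}

For one arc, Widom \cite{Wid} proved that $\Delta_n-\frac14\ln n$ converges and found the limit. Marchal \cite{Mar} expanded it to all orders with the topological recursion of \cite{EO}. He also obtained $\Delta_n=\frac d4\ln n+O(1)$ for $d$ arcs with a rotational symmetry, and asked about sets without symmetry and about more general symbols. Related expansions are known for multi-cut matrix models \cite{BG,CFWW} and for the sine kernel on several intervals \cite{DIZ,FK}. In all these works the number of arcs is fixed.

With infinitely many gaps, the spectral curve has infinite genus, and for every $n$ some gaps are much smaller than the spacing of the eigenvalues. The results we know of in this case are Szeg\H{o} theorems, mostly on the real line \cite{PY,Chr,AZ}. They concern ratios of consecutive determinants, and determine the logarithm of the determinant at best up to $o(n)$.

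Our purpose is to find what replaces $\frac d4\ln n$ when $d$ is infinite. Let $K_s$ be the operator with kernel $\frac{\sin(u-u')}{\pi(u-u')}$ on $L^2(-s,s)$, and set
\begin{equation}\label{psi}
\psi(s)=-\ln\det(I-K_s)-\frac{s^2}2,\qquad h_j=2\max_{G_j}g_E .
\end{equation}
Enumerate the gaps in any order. Let $r_j$ be the minimum of $1$ and of the numbers $2\pi\mu_E(A)$, where $A$ is an arc joining $G_j$ to an earlier gap. We prove the following.
\begin{itemize}
\item If $E$ is $\delta$-homogeneous, then for all $n\ge1$ (Theorem \ref{Main})
\[
\Big|\Delta_n(E)-\sum_j\psi\Big(\frac{nh_j}2\Big)\Big|\le C(\delta)\sum_jh_j\min\Big(n,\frac1{r_j}\Big).
\]
\item If $E$ is regular with $d\le\infty$ gaps, then $\Delta_n(E)/\ln n\to d/4$. If $E\ne\T$ is homogeneous, the growth exponent of $\Delta_n(E)$ is the exponent of convergence of $(h_j)$ (Corollary \ref{Cor}).
\item Let $0<\alpha<1$. Assume that there are infinitely many gaps, that $\dist(G_j,G_l)\ge\kappa_0\min(\ell_j,\ell_l)^\alpha$ for $j\ne l$, and that $t^\alpha\sum_{\ell_j>t}\delta_{\gamma_j}$ converges weakly to a measure $\sigma$ as $t\to0$. Then (Theorem \ref{WB})
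\[
\ln Z_n(E)=n^2\ln\capa E-\frac{\alpha\, n^\alpha}{4^\alpha}\int_0^\infty\frac{\psi(s)}{s^{1+\alpha}}\,ds\int_E\rho_E^\alpha\,d\sigma+o(n^\alpha).
\]
\end{itemize}
The last formula is an analogue of the Weyl--Berry law for fractal strings \cite{LP}. The second term detects the Minkowski dimension $\alpha$ and the local Minkowski content of the boundary of $\T\setminus E$.

The strategy is to encode $E$ by a comb, with one slit of height $h_j$ per gap, and to grow the slits one at a time. A loop equation expresses the variation of $\Delta_n$ through the Riemann--Hilbert matrix of the problem at a single point, in a conformally invariant way. We compare this matrix locally with that of one arc. No global parametrix or theta function is used. They are replaced by an a priori bound that does not depend on the genus.

\subsection{Reformulation in terms of combs}

Let $E$ be regular and let $\HH$ be the upper half-plane. For $\zeta\in\HH$ define
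\begin{equation}\label{k}
k(\zeta)=\zeta+2i\int\ln\left(1-e^{i(\zeta-\theta)}\right)d\mu_E(\theta)-2i\ln\capa E,
\qquad k'(\zeta)=\int\frac{e^{i\theta}+e^{i\zeta}}{e^{i\theta}-e^{i\zeta}}\,d\mu_E(\theta).
\end{equation}
For $\zeta\in\mathbb C$ put $v(\zeta)=\im\zeta+2g_E(e^{i\zeta})$. Then $v=\im k$ on $\HH$ and $v(\bar\zeta)=v(\zeta)\ge|\im\zeta|$. The function $v$ is positive and harmonic off $E$, and it increases with $|\im\zeta|$ because $\re k'>0$. The following description is classical; see \cite[Section 4]{EY}, where $v$ is the symmetric Martin function of the lift of $E$.

\begin{lemma}[Combs]\label{Combs}
The function $k$ is continuous up to $\R$, where $d\re k=2\pi\,d\mu_E$. It maps $\HH$ conformally onto $\HH\setminus\comb(E)$, where the \emph{comb} $\comb(E)$ is the $2\pi$-periodic union of slits $x_j+i(0,h_j]$. The feet $x_j$ are distinct, and only finitely many $h_j$ exceed a given positive number. The set $E$ is mapped onto $\R$, and $G_j$ onto the $j$-th slit. On $G_j$ the function $v$ is strictly concave, with maximum $h_j$ at a point $c_j$.

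Conversely, every comb with finitely many slits per period is the comb of a unique regular set with finitely many gaps.
\end{lemma}

In the last case we speak of a \emph{finite comb} and a \emph{finite-gap set}, and we also write $\Delta_n(\comb)$ for $\Delta_n(E)$. The map $k$ is then a Schwarz--Christoffel map. It depends continuously on the heights $h_j\ge0$, and smoothly on the positive ones. On $E$ we have $\rho_E=\re k'\ge1$, because $v\ge\im\zeta$ with equality on $E$. Note also that $r_j=\min(1,\min_{l<j}|x_j-x_l|)$, with distances taken in $\T$.

The comb with one slit $i(0,h]$ corresponds to the arc $E_0=[a,2\pi-a]$, with
\begin{equation}\label{onearc}
\cos\frac{k_0(\xi)}2=\frac{\cos(\xi/2)}{\cos(a/2)},\qquad \capa E_0=\cos\frac a2=\frac1{\cosh(h/2)},\qquad |k_0''(0)|=\frac12\coth\frac h2 .
\end{equation}
Here $a\le h$, and $a\ge h/2$ when $h\le1$. The maximum principle gives $|k_0(\xi)-\xi|\le2h$. We denote the defect of this arc by $\Delta_n^0(h)$. Green functions increase when the set decreases, so every regular set satisfies
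\begin{equation}\label{lh}
\ell_j\le2h_j .
\end{equation}

\section{Study of a growing slit}
\subsection{Known results}

The function $\psi$ is continuous, and $\psi(s)\sim2s/\pi$ as $s\to0$. The convergence of the unitary ensemble to the sine process, together with \eqref{onearc}, gives
\begin{equation}\label{sinelimit}
\lim_{n\to\infty}\Delta_n^0(2s/n)=\psi(s).
\end{equation}
We also use Dyson's formula \cite{Dys}, proved in \cite{DIZ} and, with its constant term, in \cite{Kra,Ehr}:
\begin{equation}\label{Dyson}
\psi(s)=\tfrac14\ln s+O(1)\qquad(s\to\infty).
\end{equation}

\subsection{Loop equation and monotonicity}

We write $\langle\cdot\rangle$ for the average under the probability measure on $E^n$ defined by \eqref{Zn}, and
\[
W(\zeta)=\frac12\sum_{p=1}^n\cot\frac{\zeta-\theta_p}2 .
\]

\begin{proposition}[Variation of the defect]\label{Var}
In a finite comb, let the height $h>0$ of one slit vary, and let $c$ be the preimage of its tip. Then
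\begin{equation}\label{var}
\frac{\partial\Delta_n}{\partial h}=\frac{\langle W(c)^2\rangle}{|k''(c)|}\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
The velocity of $k^{-1}(z)$ at fixed $z$ is $u=-\partial_hk/k'$. It is periodic, bounded at $i\infty$ and real on $\R$, and its only singularity in a period is a simple pole at $c$. Moreover $\partial_hk(c)=i$, $k''(c)=-i|k''(c)|$, and $u(i\infty)=2i\,\partial_h\ln\capa E$ by \eqref{k}. This gives Loewner's equation
\[
u(\zeta)=\lambda\cot\frac{\zeta-c}2,\qquad\lambda=\frac1{2|k''(c)|},\qquad\partial_h\ln\capa E=-\frac\lambda2 .
\]
The field $u$ is smooth on $E$ and transports $E$. We use its flow as a change of variables in \eqref{Zn}. With $t_p=\cot\frac{\theta_p-c}2$ we have $(t_p-t_q)\cot\frac{\theta_p-\theta_q}2=-(1+t_pt_q)$, so
\begin{align*}
\partial_h\ln Z_n&=\Big\langle\sum_{p<q}\big(u(\theta_p)-u(\theta_q)\big)\cot\frac{\theta_p-\theta_q}2+\sum_pu'(\theta_p)\Big\rangle\\
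&=-\frac\lambda2\Big\langle\sum_{p,q}(1+t_pt_q)\Big\rangle=-\frac\lambda2n^2-2\lambda\langle W(c)^2\rangle .
\end{align*}
The term in $n^2$ cancels against the variation of the capacity.
\end{proof}

\begin{theorem}[Monotonicity]\label{Mono}
For every regular set $E$ and every $n\ge1$,
\[
\Delta_n(E)=\sup\{\Delta_n(\comb):\ \comb\subset\comb(E)\text{ a finite comb}\}\in[0,\infty].
\]
In particular, if $E'$ is regular and $\comb(E')\subset\comb(E)$, then $\Delta_n(E')\le\Delta_n(E)$.
\end{theorem}

\begin{proof}
Among finite combs, monotonicity follows from \eqref{var}, and the empty comb has defect $0$.

Let $E_m$ be finite-gap sets whose domains $\HH\setminus\comb(E_m)$ converge, in the sense of Carath\'eodory, to that of a regular set $E'$. The maps \eqref{k} converge, hence so do the capacities, and $\mu_{E_m}\to\mu_{E'}$ weakly. Since $\mathbf 1_{E_m}d\theta\le2\pi\,d\mu_{E_m}$, we get $|E_m\setminus E'|\to0$. Therefore
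\begin{equation}\label{lsc}
\Delta_n(E')\le\liminf_{m\to\infty}\Delta_n(E_m).
\end{equation}
Applied to the first $m$ slits of $\comb(E)$, this shows that $\Delta_n(E)$ is at most the supremum.

For the converse, let $\comb\subset\comb(E)$ be finite and put $F_m=\T\setminus(G_1\cup\dots\cup G_m)$. These sets decrease to $E$. Hence $\capa F_m\to\capa E$, $\mu_{F_m}\to\mu_E$ and $\Delta_n(E)\ge\limsup\Delta_n(F_m)$. By \eqref{k}, the maps of $F_m$ converge to $k$ at each point $c_j$. So $\comb(F_m)$ contains a comb $\comb_m$ with as many slits as $\comb$, whose feet and heights converge to those of $\comb$. We conclude from $\Delta_n(F_m)\ge\Delta_n(\comb_m)$ and \eqref{lsc}.
\end{proof}

\begin{remark}
For a Jordan curve, Johansson \cite{Joh} proved that the partition function normalized by the capacity is monotone along equipotentials. Theorem \ref{Mono} is in the same spirit, for a different deformation.
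\end{remark}

\subsection{Riemann--Hilbert reformulation and a priori bound}

Let $E$ be a finite-gap set. We write $w=e^{i\theta}$, $\|\cdot\|$ for the norm of $L^2(E,d\theta/2\pi)$, and $\Pol$ for the polynomials of degree less than $n$. Define
\[
\Cau f(z)=\int_E\frac{w^{1-n}f(w)}{w-z}\,\frac{d\theta}{2\pi}.
\]
Note that $f\perp\Pol$ if and only if $\Cau f(z)=O(z^{-n-1})$ at infinity.

Let $Y=(y,\tilde y)$ be the Riemann--Hilbert matrix of the orthogonal polynomials on $E$ \cite{BDJ}. Its first column $y$ consists of polynomials, its second column is $\tilde y=\Cau y$, and $Y(z)=(I+O(1/z))z^{n\sigma_3}$ at infinity, with $\sigma_3=\mathrm{diag}(1,-1)$. It has determinant $1$ and logarithmic singularities at the endpoints of $E$. We set
\begin{equation}\label{Phi}
\Phi(\zeta)=(\phi,\tilde\phi)=Y(e^{i\zeta})\,e^{-in\zeta\sigma_3/2},\qquad S(\zeta)=\Phi(\zeta)\,e^{-nv(\zeta)\sigma_3/2}.
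\end{equation}
Then $\Phi$ is analytic off $E$, with the constant jump $\Phi_+=\Phi_-\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ on $E$. The matrix $S$ equals $Ye^{-ng_E\sigma_3}$ up to a diagonal unitary factor on the right. For $E=\T$, the matrix $Y$ is $\left(\begin{smallmatrix}z^n&1\\-1&0\end{smallmatrix}\right)$ inside the circle and $\left(\begin{smallmatrix}z^n&0\\-1&z^{-n}\end{smallmatrix}\right)$ outside. The entries of the corresponding matrix $S_\T$ are therefore bounded by $1$.

Writing $[\cdot,\cdot]$ for the determinant of two columns, we introduce
\[
L_0(z,z')=\frac{[y(z),y(z')]}{z-z'},\qquad L_1(z,z')=\frac{[y(z),\tilde y(z')]}{z-z'},\qquad L_2(z,z')=\frac{[\tilde y(z),\tilde y(z')]}{z-z'} .
\]
The next identities are of a standard type; compare \cite{BDS}.

\begin{lemma}\label{Kernels}
Let $z,z'\notin E$, and let $q_{z'}$ be the orthogonal projection of $1/(w-z')$ on $\Pol$. Then:
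\begin{enumerate}
\item $\int_EL_0(z,w)\,w^{1-n}p(w)\frac{d\theta}{2\pi}=-p(z)$ for all $p\in\Pol$;
\item $L_1(w,z')=\frac1{w-z'}-q_{z'}(w)$ and $L_2(\cdot,z')=\Cau L_1(\cdot,z')$;
\item $\langle W(\zeta)^2\rangle=-\det\Phi'(\zeta)$ for $\zeta\notin E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing jumps and poles and using Liouville's theorem, we obtain
\[
L_1(z,z')=\frac1{z-z'}+\big(\Cau L_0(z,\cdot)\big)(z'),\qquad L_2(\cdot,z')=\Cau L_1(\cdot,z').
\]
The first left-hand side is $O(z'^{-n-1})$ as $z'\to\infty$. Expanding the right-hand side gives the first statement. The second left-hand side is $O(z^{-n-1})$, so $L_1(\cdot,z')\perp\Pol$. Since $\det Y=1$, we also have $L_1(w,z')-\frac1{w-z'}\in\Pol$. This gives the second statement.

By Heine's formula, the polynomial $z\mapsto\langle\prod_p\frac{z-w_p}{z'-w_p}\rangle$ is orthogonal to $\Pol$ for the weight $\mathbf 1_E/(w-z')$. It has degree at most $n$ and equals $1$ at $z'$, so it is $(z-z')L_1(z,z')$. Equivalently,
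\[
\Big\langle\prod_p\frac{\sin\frac12(\zeta-\theta_p)}{\sin\frac12(\zeta'-\theta_p)}\Big\rangle=[\phi(\zeta),\tilde\phi(\zeta')].
\]
Applying $\partial_\zeta\partial_{\zeta'}$ at $\zeta'=\zeta$ gives the third statement.
\end{proof}

In the rest of this section, $A\lesssim B$ means $A\le CB$ with \textbf{$C$ depending only on the homogeneity constant $\delta$}. We write $D(\zeta)=\dist(\zeta,E)$, and $|M|$ for the norm of a matrix $M$. Recall that $|M^{-1}|=|M|$ for $2\times2$ matrices of determinant $1$.

\begin{proposition}[A priori bound]\label{Apriori}
Let $E$ be a $\delta$-homogeneous finite-gap set. For all $n\ge1$ and all $\zeta,\zeta'\notin E$ with $|\im\zeta|,|\im\zeta'|\le1$,
\begin{equation}\label{apriori}
|S(\zeta)^{-1}S(\zeta')|\lesssim\frac{|\zeta-\zeta'|+D(\zeta)}{\sqrt{D(\zeta)D(\zeta')}} .
\end{equation}
\end{proposition}

\begin{proof}
Put $z=e^{i\zeta}$, $g=g_E(z)$, $D=D(\zeta)$, and use primes for the same quantities at $\zeta'$. We apply Lemma \ref{Hardy} to $|p|^2e^{-2ng_E}$ for $p\in\Pol$, and to $|\Cau f|^2e^{2ng_E}$ for $f\perp\Pol$ smooth on $E$. Both functions are bounded at infinity. Up to sign, the boundary values of $\Cau f$ are the Riesz projections of $\mathbf 1_Ew^{-n}f$. Hence
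\begin{equation}\label{basic}
|p(z)|\lesssim D^{-1/2}e^{ng}\|p\|,\qquad|\Cau f(z)|\lesssim D^{-1/2}e^{-ng}\|f\| .
\end{equation}
The map $f\mapsto w^{n-1}\bar f$ preserves $\Pol$ and its orthogonal complement. Let $p$ and $f$ be the images of $L_0(z',\cdot)$ and $L_1(\cdot,z')$ under this map. Lemma \ref{Kernels} gives $\|p\|^2=-p(z')$ and $\|f\|^2=\Cau f(z')$. By \eqref{basic} at $z'$,
\[
\|L_0(z',\cdot)\|\lesssim D'^{-1/2}e^{ng'},\qquad\|L_1(\cdot,z')\|\lesssim D'^{-1/2}e^{-ng'} .
\]
A second use of \eqref{basic} yields
\[
|L_0(z,z')|\lesssim\frac{e^{ng+ng'}}{\sqrt{DD'}},\qquad|L_2(z,z')|\lesssim\frac{e^{-ng-ng'}}{\sqrt{DD'}} .
\]

For $L_1$ we remove the pole with the Green function $g_E(\cdot,z')$ with pole at $z'$. The image of $E$ under $w\mapsto1/(w-z')$ lies in a disc of radius $O(1/D')$ around $0$. Its capacity is $\gtrsim1/D'$, because by \eqref{hom} a part of $E$ of length $\gtrsim D'$ lies at distance $O(D')$ from $z'$. Writing the Green function of this image as a potential, we get $e^{g_E(z,z')}\lesssim1+D'/|z-z'|$. Lemma \ref{Hardy} applied to $|L_1(\cdot,z')|^2e^{-2ng_E-2g_E(\cdot,z')}$ now gives
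\[
|L_1(z,z')|\lesssim\frac{e^{ng-ng'}}{\sqrt{DD'}}\Big(1+\frac{D'}{|z-z'|}\Big).
\]
Up to sign, the entries of $Y(z)^{-1}Y(z')/(z-z')$ are $L_0(z,z')$, $L_2(z,z')$, $L_1(z,z')$ and $L_1(z',z)$. The exponentials cancel when $Y$ is replaced by $S$. Since $D'\le D+|\zeta-\zeta'|$, we obtain \eqref{apriori}.
\end{proof}

\subsection{Comparison with the one interval case}

We now consider a finite comb contained in the comb of some $\delta$-homogeneous set, and we denote by $E$ the corresponding finite-gap set. By Lemma \ref{Hered}, $E$ is homogeneous with a constant depending only on $\delta$, so Proposition \ref{Apriori} applies. We vary the height $h$ of one slit. After a rotation its foot is $0$. Let $c$ be the preimage of its tip, and let $r$ be the minimum of $1$ and of the distance from $0$ to the other feet. Proposition \ref{Var} and Lemma \ref{Kernels} give
\begin{equation}\label{var2}
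\frac{\partial\Delta_n}{\partial h}=-\frac{\det\Phi'(c)}{|k''(c)|}.
\end{equation}
We may multiply $\Phi$ on the left by any constant matrix of determinant $1$. This changes neither \eqref{var2}, nor \eqref{apriori}, nor the jump.

\begin{proposition}\label{Rough}
We have $0\le\partial_h\Delta_n\lesssim\min(n,1/h)$.
\end{proposition}

\begin{proof}
Put $D=D(c)$, so that $D\le h$ by \eqref{lh}. By Lemma \ref{Hered}, the disc of radius $\kappa h/8$ around the tip meets no other slit. Hence $t\mapsto k^{-1}(ih-it^2)$ extends by reflection to a univalent map on $|t|^2<\kappa h/8$ that omits $E$. Koebe's theorem gives
\begin{equation}\label{koebe}
|k''(c)|\gtrsim h/D^2 .
\end{equation}

Normalize $S(c)=I$ and continue $k$ analytically across the gap. The matrix $\hat S=\Phi e^{ink\sigma_3/2}$ is analytic on $|\zeta-c|<D$ and differs from $S$ by a unitary factor. By \eqref{apriori} it is $O(1)$ on $|\zeta-c|\le D/2$. Since $k'(c)=0$, Cauchy's estimate gives
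\begin{equation}\label{A}
|\Phi'(c)\Phi(c)^{-1}|=|\hat S'(c)\hat S(c)^{-1}|\lesssim1/D .
\end{equation}
With \eqref{var2} and \eqref{koebe}, this proves $\partial_h\Delta_n\lesssim1/h$.

Now let $nh\le1$. Put $z=e^{ic}$ and $\Lambda=\sup\{|p(z)|^2:p\in\Pol,\ \|p\|=1\}$. The matrix $\Phi^{-1}\Phi'(c)$ is traceless. Its diagonal entries have modulus $|zq_z(z)+n/2|$, and its other entries have moduli $|L_0(z,z)|$ and $|L_2(z,z)|$. Since $\|1/(w-z)\|^2\lesssim1/D$, Lemma \ref{Kernels} gives
\[
|q_z(z)|^2\lesssim\Lambda/D,\qquad|L_0(z,z)|\le\Lambda,\qquad|L_2(z,z)|\lesssim1/D .
\]
Thus $|\det\Phi'(c)|\lesssim n^2+\Lambda/D$.

To bound $\Lambda$, let $b=D/(nh)$, so that $D\le b\le1$. Harnack's inequality gives $v(c+iD/2)\le3h$. As $v$ is positive and harmonic in $\HH$, the ratio $v(c+it)/t$ is nonincreasing in $t>0$. Hence $v(c+ib)\le6/n$. By Harnack's inequality in $\HH$ and monotonicity in $|\im\zeta|$, we get $g_E(e^{i\zeta})\le v(\zeta)\lesssim1/n$ on the disc $|\zeta-c|\le b$. The mean value inequality on this disc and the first bound of Lemma \ref{Hardy}, for $|p|^2e^{-2ng_E}$, give $\Lambda\lesssim1/b$. Finally $n^2\le nh/D^2$, so $|\det\Phi'(c)|\lesssim nh/D^2$. With \eqref{koebe} this proves $\partial_h\Delta_n\lesssim n$.
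\end{proof}

\begin{proposition}[Locality]\label{Local}
We have $|\partial_h\Delta_n-\partial_h\Delta_n^0(h)|\lesssim\min(n,1/r)$.
\end{proposition}

\begin{proof}
Proposition \ref{Rough} applies to both terms. It remains to prove the bound $1/r$ when $h\le r/32$. Quantities attached to the arc $E_0$ of \eqref{onearc} carry the index $0$. We normalize $S_0(0)=I$. Since $h/2\le a\le h$, the bound \eqref{A} shows that $A_0=\Phi_0'(0)\Phi_0(0)^{-1}$ satisfies $|A_0|\lesssim1/h$.

\emph{Step 1: $S_0$ is bounded away from the gap.} Continue $k_0$ across $E_0$ by reflection, so that $|\im k_0|=v_0$, and set
\[
M(\xi)=\Phi_0(\xi)\,\Phi_\T(k_0(\xi))^{-1}=S_0(\xi)\,S_\T(k_0(\xi))^{-1}.
\]
The jumps cancel, so $M$ is analytic off the closed gaps. It is periodic and bounded at $\pm i\infty$, and $|M|$ is comparable to $|S_0|$. On the annulus $2h\le|\xi|\le6h$, the bound \eqref{apriori} gives $|M(\xi)|\lesssim\sqrt{h/|\im\xi|}$. This singularity is integrable, so the mean value inequality gives $|M|\lesssim1$ on $|\xi|=4h$. By the maximum principle in the exterior,
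\begin{equation}\label{S0}
|S_0(\xi)|\lesssim1\qquad\text{when }\dist(\xi,2\pi\mathbb Z)\ge4h .
\end{equation}

\emph{Step 2: the two problems differ by a slowly varying factor.} The two combs coincide in the disc of radius $r$ around $0$, and $|k_0(\xi)-\xi|\le2h$. Hence $\varphi=k^{-1}\circ k_0$ is defined on the upper half of the disc $|\xi|<r/2$. It extends by reflection to a univalent map of this disc. We have $\varphi(0)=c$ and $v\circ\varphi=v_0$. In particular $|\im\varphi|\le1$, and $\varphi(\xi)\in E$ exactly when $\xi\in E_0$. The matrix
\[
R(\xi)=\Phi(\varphi(\xi))\,\Phi_0(\xi)^{-1}=S(\varphi(\xi))\,S_0(\xi)^{-1}
\]
has no jump, and its singularities at $\pm a$ are removable. So it is analytic in the disc, with determinant $1$.

Normalize $S(\varphi(ir/4))=I$. By Koebe's distortion theorem, $|\varphi(\xi)-\varphi(\xi')|$ is comparable to $\varphi'(0)|\xi-\xi'|$ for $|\xi|,|\xi'|\le r/4$. Taking $\xi'=\bar\xi$ and $\xi'=a$, we find
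\[
\varphi'(0)\,|\im\xi|\lesssim D(\varphi(\xi))\lesssim\varphi'(0)\,r .
\]
Now \eqref{apriori} and \eqref{S0} give $|R(\xi)|\lesssim\sqrt{r/|\im\xi|}$ on $r/8\le|\xi|\le r/4$. As in Step 1, $|R|\lesssim1$ on the middle circle, and hence inside it. Therefore $B=R(0)^{-1}R'(0)$ satisfies $|B|\lesssim1/r$.

\emph{Step 3: conclusion.} Differentiating $\Phi\circ\varphi=R\,\Phi_0$ and $k\circ\varphi=k_0$ at $0$ gives
\[
\varphi'(0)^2\det\Phi'(c)=\det(A_0+B),\qquad\varphi'(0)^2k''(c)=k_0''(0).
\]
The factor $\varphi'(0)^2$ drops out of \eqref{var2}. Since $|k_0''(0)|\ge1/h$,
\[
|\partial_h\Delta_n-\partial_h\Delta_n^0|=\frac{|\det(A_0+B)-\det A_0|}{|k_0''(0)|}\lesssim h\Big(\frac1{hr}+\frac1{r^2}\Big)\lesssim\frac1r .\qedhere
\]
\end{proof}

\begin{remark}
The use of a priori estimates in place of a parametrix appears in \cite{Pio}, where they replace local parametrices. Here they replace the global one.
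\end{remark}

Now let $E$ be any $\delta$-homogeneous set, with finitely or infinitely many gaps. Then $\sum h_j<\infty$ (Remark \ref{H1}). We grow the slits of $\comb(E)$ in the chosen order, integrate Proposition \ref{Local}, and pass to the limit with Theorem \ref{Mono}. This gives
\begin{equation}\label{almost}
\Big|\Delta_n(E)-\sum_j\Delta_n^0(h_j)\Big|\lesssim\sum_jh_j\min\Big(n,\frac1{r_j}\Big).
\end{equation}

\subsection{Normalization with rotationally symmetric arcs}

It remains to replace $\Delta_n^0(h)$ by $\psi(nh/2)$. The heights satisfy $h\le2\pi/\kappa$ by Lemma \ref{Hered}. For such $h$, consider the symmetric sets $E^{(d)}=\{\theta:d\theta\in E_0\}$ studied in \cite{Mar}. They are homogeneous with a constant depending only on $\delta$. Their comb map is $k_0(d\zeta)/d$, so they have $d$ equally spaced slits of height $h/d$, and capacity $(\capa E_0)^{1/d}$.

The Fourier coefficients of $\mathbf 1_{E^{(d)}}$ vanish outside $d\mathbb Z$. Sorting rows and columns by residues modulo $d$ makes the Toeplitz matrix block diagonal (compare \cite{Rai}), and gives $Z_{dn}(E^{(d)})=Z_n(E_0)^d$. Thus $\Delta_{dn}(E^{(d)})=d\,\Delta_n^0(h)$, and \eqref{almost} becomes $|\Delta_n^0(h)-\Delta_{dn}^0(h/d)|\lesssim h$. Letting $d\to\infty$ and using \eqref{sinelimit}, we obtain
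\begin{equation}\label{norm}
|\Delta_n^0(h)-\psi(nh/2)|\lesssim h\qquad\text{for all }n\ge1 .
\end{equation}
Proposition \ref{Rough} and \eqref{sinelimit} also show that $\psi$ is nondecreasing and Lipschitz. In particular $\psi>0$ on $(0,\infty)$.

\subsection{Final result}

Combining \eqref{almost} and \eqref{norm}, we have proved the main theorem.

\begin{theorem}[Toeplitz determinants on homogeneous sets]\label{Main}
For every $\delta>0$ there is $C(\delta)$ with the following property. For every $\delta$-homogeneous closed set $E\subset\T$, every enumeration of its gaps and every $n\ge1$,
\begin{equation}\label{main}
\Big|\ln Z_n(E)-n^2\ln\capa E+\sum_j\psi\Big(\frac{nh_j}2\Big)\Big|\le C(\delta)\sum_jh_j\min\Big(n,\frac1{r_j}\Big).
\end{equation}
\end{theorem}

The error is bounded in $n$ whenever $\sum h_j/r_j<\infty$. Its order cannot be improved in general. Indeed, take $E^{(d)}$ with $h$ fixed, and let $n\to\infty$ along multiples of $d$. By Widom's theorem and \cite{Kra}, the left-hand side tends to $\frac d4\ln\frac{h/2}{\tanh(h/2)}$. Both sides are then of order $d$.

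\begin{corollary}\label{Cor}
\begin{enumerate}
\item If $E$ is regular with $d\le\infty$ gaps, then $\Delta_n(E)/\ln n\to d/4$. For finite $d$, $\Delta_n(E)=\frac d4\ln n+O(1)$.
\item If $E$ is $\delta$-homogeneous, then $\big|\Delta_n(E)-\frac14\sum_j\ln^+(nh_j)\big|\lesssim\sum_j\min(1,nh_j)$.
\item If $E\ne\T$ is homogeneous, then
\[
\limsup_{n\to\infty}\frac{\ln\Delta_n(E)}{\ln n}=\inf\Big\{\beta>0:\sum_jh_j^\beta<\infty\Big\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Finite-gap sets are homogeneous, so the case of finite $d$ follows from \eqref{main} and \eqref{Dyson}. The case $d=\infty$ then follows from Theorem \ref{Mono}.

Enumerate the slits by decreasing height. Then $h_j/r_j\lesssim1$ by Lemma \ref{Hered}, which gives the second statement. It implies $\Delta_n=O(n^\beta\sum h_j^\beta)$ for $0<\beta\le1$. Conversely, apply it to the comb formed by the slits with $nh_j\ge M$, whose set is homogeneous by Lemma \ref{Hered}. For $M$ large enough in terms of $\delta$, Theorem \ref{Mono} gives $\Delta_n(E)\ge\#\{j:nh_j\ge M\}$. These two bounds and $\sum h_j<\infty$ prove the third statement.
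\end{proof}

For instance, if $E$ is homogeneous and $h_j$ is comparable to $e^{-\beta j}$, then $\Delta_n(E)=(\ln n)^2/(8\beta)+O(\ln n)$. We next show that a regular weight only adds a linear term, up to an error of lower order than the defect.

\begin{proposition}[More general symbols]\label{Weights}
Let $E$ be regular with $|E|>0$. Let $V$ be real and continuous on $\T$, with Fourier coefficients satisfying $N^2=\sum_{m\ge1}m|V_m|^2<\infty$. The Toeplitz determinant $Z_n(E,V)$ with symbol $e^V\mathbf 1_E$ satisfies
\[
\Big|\ln Z_n(E,V)-\ln Z_n(E)-n\int V\,d\mu_E\Big|\le N^2+2N\sqrt{\Delta_n(E)} .
\]
\end{proposition}

\begin{proof}
For real $U$, the strong Szeg\H{o} theorem holds as an inequality: $\ln Z_n(\T,U)\le nU_0+\sum_{m\ge1}m|U_m|^2$, see \cite[Lemma 3.2]{Joh}. Let $\mu_m=\int e^{-im\theta}d\mu_E$. The Fourier coefficients of $g_E$ are $-\mu_m/(2m)$ for $m\ge1$, and its mean is $-\ln\capa E=\sum_{m\ge1}|\mu_m|^2/m$. Taking $U=tV-2ng_E$, which equals $tV$ on $E$, we get
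\[
f(t):=\ln\frac{Z_n(E,tV)}{Z_n(E)}-nt\int V\,d\mu_E\le\Delta_n(E)+t^2N^2\qquad(t\in\R).
\]
The function $f$ is convex and vanishes at $0$. Hence $|f(1)|\le\Delta_n/t+tN^2$ for all $t\ge1$. If $N>0$, take $t=1+\sqrt{\Delta_n}/N$. The case $N=0$ is trivial.
\end{proof}

\section{Toeplitz determinants on Cantor sets with separated gaps}

In this section $E$ is a closed set with infinitely many gaps, enumerated by decreasing length. We assume that for some $0<\alpha<1$ and $\kappa_0>0$,
\begin{equation}\label{sep}
\dist(G_j,G_l)\ge\kappa_0\min(\ell_j,\ell_l)^\alpha\qquad(j\ne l).
\end{equation}
Constants may now depend on $E$.

An interval of length $u$ meets $O(1+ut^{-\alpha})$ gaps of length at least $t$. Summing over dyadic $t$, we see that the gaps of length $O(u^{1/\alpha})$ that meet it have total length $O(u^{1/\alpha})$. For $\theta\in E$ and small $u$, the interval $(\theta-u,\theta+u)$ meets at most one gap longer than $(2u/\kappa_0)^{1/\alpha}$, and that gap lies on one side of $\theta$. So $E$ occupies a length at least $u-O(u^{1/\alpha})$ of this interval, and \textbf{$E$ is homogeneous}.

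\subsection{Heights of the slits and limiting eigenvalue density}

Put $\lambda_j=\ell_j^\alpha$ and $\rho_j=2h_j/\ell_j$, so that $\rho_j\ge1$ by \eqref{lh}. The next lemma shows that $\rho_j$ is the equilibrium density around $G_j$ at intermediate scales.

\begin{lemma}\label{Density}
As $j\to\infty$, uniformly for $\ell_j\le y\le\lambda_j$,
\begin{equation}\label{density}
\ln\frac{k'(\gamma_j+iy)}{\rho_j}=O\Big(\frac{\ell_j}y+\frac y{\lambda_j}\Big)+o(1).
\end{equation}
Moreover $h_j/r_j=O(\ell_j^{1-\alpha})$.
\end{lemma}

\begin{proof}
Since $\re k'>0$ and $k'(i\infty)=1$,
\[
\ln k'(\zeta)=\frac1{2\pi}\int_\T\cot\frac{t-\zeta}2\,\arg k'(t)\,dt .
\]
Here $\arg k'$ equals $\pi/2$ on $(a_l,c_l)$ and $-\pi/2$ on $(c_l,b_l)$. It vanishes almost everywhere on $E$ by Remark \ref{H1}. Let $J_j(\zeta)$ be the contribution of the gaps other than $G_j$.

For $u<\kappa_0\lambda_j$, the other gaps within distance $u$ of $G_j$ have length at most $(u/\kappa_0)^{1/\alpha}$, hence total length $O(u^{1/\alpha})$. The integral of $1/\dist(t,G_j)$ over their points at distance less than $\kappa_0\lambda_j$ is therefore $O(\ell_j^{1-\alpha})$. On the remaining points we differentiate the kernel. For $\re\zeta\in G_j$ and $0\le\im\zeta\le\lambda_j$ this gives
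\begin{equation}\label{J}
J_j(\zeta)=J_j(\gamma_j)+O\big(\ell_j^{1-\alpha}+|\zeta-\gamma_j|/\lambda_j\big).
\end{equation}
Integrating the contribution of $G_j$ explicitly, we find, uniformly for $t\in G_j$,
\[
v'(t)=(1+o(1))\,e^{J_j(\gamma_j)}\frac{c_j-t}{\sqrt{(t-a_j)(b_j-t)}} .
\]
The integral of $v'$ over $G_j$ vanishes, so $c_j=\gamma_j+o(\ell_j)$. Its integral over $(a_j,c_j)$ is $h_j$, so $\rho_j\sim e^{J_j(\gamma_j)}$. The contribution of $G_j$ at $\gamma_j+iy$ is $O(\ell_j/y)$, and \eqref{density} follows from \eqref{J}.

The last claim means that $r_j/(\rho_j\lambda_j)$ is bounded below. Suppose that it tends to $0$ along a subsequence, and choose $y_j$ with $\max(\ell_j,r_j/\rho_j)\ll y_j\ll\lambda_j$. The functions $k'(\gamma_j+y_j\zeta)/\rho_j$ have positive real part, and tend to $1$ on the imaginary axis by \eqref{density}. So the boundary measures of their real parts converge vaguely to Lebesgue measure. The two intervals of length $y_j$ ending at $\gamma_j$ therefore have mass $(1+o(1))\rho_jy_j\gg r_j$ for $2\pi\mu_E$. In particular $r_j\to0$. But these intervals meet no earlier gap, by \eqref{sep}. This contradicts the definition of $r_j$.
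\end{proof}

\subsection{Final result}

We record the positions and rescaled lengths of the gaps in the measures
\[
\nu_n=n^{-\alpha}\sum_j\delta_{(\gamma_j,\,n\ell_j)}\qquad\text{on }\T\times(0,\infty).
\]
By \eqref{sep} they are bounded on compact sets, so every subsequence has a vague limit point.

\begin{theorem}[Weyl--Berry law]\label{WB}
Let $E$ have infinitely many gaps and satisfy \eqref{sep}, with $0<\alpha<1$.
\begin{enumerate}
\item The difference $\Delta_n(E)-\sum_j\psi(nh_j/2)$ is $O(1)$ if $\alpha<\frac12$, $O(\ln n)$ if $\alpha=\frac12$, and $O(n^{2-1/\alpha})$ if $\alpha>\frac12$. In all cases it is $o(n^\alpha)$.
\item Along any subsequence on which $\nu_n\to\nu$ vaguely,
\[
n^{-\alpha}\Delta_n(E)\longrightarrow\int\psi\Big(\frac{s\,\rho_E(\theta)}4\Big)\,d\nu(\theta,s)<\infty .
\]
\item Assume in addition that $t^\alpha\sum_{\ell_j>t}\delta_{\gamma_j}\to\sigma$ weakly as $t\to0$. Then, for $V$ as in Proposition \ref{Weights},
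\begin{equation}\label{wb}
\ln Z_n(E,V)=n^2\ln\capa E+n\int V\,d\mu_E-C_\alpha\,n^\alpha\int_E\rho_E^\alpha\,d\sigma+o(n^\alpha),
\end{equation}
where $C_\alpha=4^{-\alpha}\alpha\int_0^\infty\psi(s)s^{-1-\alpha}ds\in(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal J_t=\{j:t\le\ell_j<2t\}$ and $I_j=[\gamma_j-\lambda_j,\gamma_j+\lambda_j]$. By \eqref{sep}, the intervals $I_j$ with $j\in\mathcal J_t$ have bounded overlap, uniformly in $t$. The nontangential maximal function $k^*$ of $k'$ is integrable by Remark \ref{H1}. By \eqref{density} at $y=\lambda_j$, we have $\rho_j=O(k^*)$ on $I_j$. Hence
\begin{equation}\label{block}
\sum_{j\in\mathcal J_t}\rho_j=O(t^{-\alpha}).
\end{equation}
By \eqref{block} and Lemma \ref{Density}, the block $\mathcal J_t$ contributes $O(\min(nt^{1-\alpha},t^{1-2\alpha}))$ to the error in \eqref{main}. Summing over dyadic $t$ proves the first statement, since $2-1/\alpha<\alpha$.

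Next, let $\theta$ be a point where $k'$ has a finite nontangential limit, and let $j\to\infty$ with $\theta\in I_j$. For fixed $0<\epsilon\le1$, the points $\gamma_j+i\epsilon\lambda_j$ tend to $\theta$ nontangentially. Using \eqref{density} and then letting $\epsilon\to0$, we get $\rho_j\to|k'(\theta)|$. Dominated convergence gives $\sum_{j\in\mathcal J_t}\int_{I_j}\big|\rho_j-|k'|\big|\to0$ as $t\to0$. Therefore, for every continuous $f\ge0$ on $\T$,
\begin{equation}\label{L1}
\limsup_{t\to0}\ t^\alpha\sum_{j\in\mathcal J_t}|\rho_j-f(\gamma_j)|\le C\int_\T\big||k'|-f\big|\,d\theta .
\end{equation}

A limit $\nu$ is carried by $E\times(0,\infty)$, and \eqref{sep} gives $\nu(A\times[s,2s])\le Cs^{-\alpha}|A|$ for Borel sets $A$. Let $\chi$ be continuous with compact support in $(0,\infty)$. Along the subsequence,
\[
n^{-\alpha}\sum_j\chi(n\ell_j)\,\psi\Big(\frac{n\ell_jf(\gamma_j)}4\Big)\longrightarrow\int\chi(s)\,\psi\Big(\frac{sf(\theta)}4\Big)\,d\nu .
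\]
Let $f$ tend in $L^1$ to $|k'|$, which equals $\rho_E$ almost everywhere on $E$. Since $\psi$ is Lipschitz, \eqref{L1} and the bound on $\nu$ allow us to replace $f(\gamma_j)$ by $\rho_j$ and $f$ by $\rho_E$. Note that $n\ell_j\rho_j/4=nh_j/2$.

Finally $\psi(s)=O(\min(s,s^{\alpha/2}))$. By \eqref{block}, the block $\mathcal J_{s/n}$ contributes $O(\min(s^{1-\alpha},s^{-\alpha/2}))$ to $n^{-\alpha}\sum_j\psi(nh_j/2)$. The same bound holds for the integral over $E\times[s,2s]$. It is summable over dyadic $s$, so the cutoff $\chi$ can be removed. This proves the second statement.

Under the last assumption, $\nu_n\to\sigma\otimes\alpha s^{-1-\alpha}ds$. A rescaling of $s$ gives \eqref{wb} for $V=0$. Proposition \ref{Weights} gives the general case, with an additional error $O(n^{\alpha/2})$.
\end{proof}

\begin{remark}
When $\sigma\ne0$, the points of $\T\setminus E$ within distance $t$ of $E$ have total length $\sum_j\min(\ell_j,2t)\sim\sigma(\T)(2t)^{1-\alpha}/(1-\alpha)$. So $\alpha$ is the Minkowski dimension in the sense of \cite{LP}, and $\sigma$ is proportional to the local Minkowski content. Unlike for fractal strings, some separation of the gaps is necessary. Adding all their centers to $E$ multiplies $\sigma$ by $2^{1-\alpha}$, but changes neither $Z_n$, nor the capacity, nor $\mu_E$.
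\end{remark}

\subsection{Two examples}

\begin{itemize}
\item \emph{Denjoy sets.} Take a circle of length $L<2\pi$. At the $j$-th point of an orbit of the golden rotation, insert a gap of length $bj^{-1/\alpha}$, with $b$ chosen so that the total length is $2\pi$. The first $j$ points of the orbit are at mutual distances at least a constant times $1/j$, which is \eqref{sep}. They are equidistributed, so $d\sigma=b^\alpha L^{-1}\mathbf 1_E\,d\theta$. Every exponent $0<\alpha<1$ therefore occurs:
\[
\Delta_n(E)\sim\frac{C_\alpha(bn)^\alpha}L\int_E\rho_E^\alpha\,d\theta .
\]

\item \emph{The Smith--Volterra--Cantor set.} Start from $[0,\pi]$. At step $m\ge1$, remove a gap of length $\pi4^{-m}$ from the middle of each of the $2^{m-1}$ arcs. Then $|E|=\pi/2$, condition \eqref{sep} holds with $\alpha=\frac12$, and the gaps of step $m$ become uniformly distributed on $E$. Apply the second statement of Theorem \ref{WB} along subsequences on which $\log_4n$ converges modulo $1$. We obtain
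\[
\ln Z_n(E)=n^2\ln\capa E-\sqrt n\,P(\log_4n)+o(\sqrt n),
\]
where $P$ is the positive, continuous, $1$-periodic function
\[
P(x)=\frac1\pi\sum_{m\in\mathbb Z}2^{m-x}\int_E\psi\big(\pi4^{x-m-1}\rho_E(\theta)\big)\,d\theta .
\]
\end{itemize}

\section{Conclusion and outlooks}

The term $\frac d4\ln n$ found by Widom and Marchal is a special case of a sum over gaps that holds on all homogeneous sets, with the error bound \eqref{main}. On Cantor sets with separated gaps this sum produces a fractional power of $n$. Several questions remain open.
\begin{itemize}
\item When $\sum h_j/r_j<\infty$, the remainder in \eqref{main} is bounded. It should be described by a theta function of infinite genus. One may then ask whether the topological recursion gives further corrections on such a spectral curve.
\item When the gaps with $nh_j$ of order one dominate the sum and are not well separated, the error in \eqref{main} can have the size of the main term. We then obtain the growth exponent, but not the coefficient. The latter should involve sine-kernel determinants on clusters of intervals.
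\item Our comparison uses the determinantal structure. An analogue for circular $\beta$-ensembles would need a substitute for Proposition \ref{Apriori}.
\end{itemize}

\appendix
\section{Two lemmas on homogeneous sets}

\subsection{An inequality for subharmonic functions}

The following estimate is in the spirit of Jones and Marshall \cite{JM} and of Zinsmeister \cite{Zin}. We prove the uniform version that we need.

\begin{lemma}\label{Hardy}
Let $E$ be a $\delta$-homogeneous finite-gap set. Let $F\ge0$ be continuous on $\overline{\mathbb C}\setminus E$, with $\ln F$ subharmonic. Assume that $F$ has continuous boundary values $F_\pm$ on both sides of the interior of $E$, and that $F(z)=O(|z-e|^{-1/2})$ near each endpoint $e$. Put $X=\int_E(F_++F_-)\,d\theta$. Then, with constants depending only on $\delta$,
\[
\int_\T F(e^{i(t+iy)})\,dt\lesssim X\quad(y\ne0),\qquad F(e^{i\zeta})\lesssim\frac X{D(\zeta)}\quad(|\im\zeta|\le1).
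\]
\end{lemma}

\begin{proof}
Replacing $F$ by $F(z)+F(1/\bar z)$, we may assume that $F$ is symmetric with respect to the circle. We regard $F$ as a function of $\zeta$. It has an integrable boundary function on $\T$, and we put $X'=\int_\T F$.

For $t$ in a gap, let $P$ be the Poisson measure on $\T$ of the point $t+iD(t)$. By \eqref{hom}, $P(E)\ge\epsilon$ for some $\epsilon=\epsilon(\delta)\in(0,\frac12]$. Write $P=\epsilon P_1+(1-\epsilon)P_2$ with $P_1=\mathbf 1_EP/P(E)$. Both $P_1$ and $P_2$ are probability measures bounded by $P/\epsilon$. We use $\ln F(t+iD(t))\le\int\ln F\,dP$ and Jensen's inequality for $P_1$ and $P_2$. With $\mathcal M$ the Hardy--Littlewood maximal operator, this gives
\[
F(t+iD(t))\lesssim\big(\mathcal M(\mathbf 1_E\sqrt F)(t)\big)^{2\epsilon}\big(\mathcal M(\sqrt F)(t)\big)^{2-2\epsilon}.
\]
By H\"older's inequality and the $L^2$ bound for $\mathcal M$, the integral of the left-hand side over the gaps is $\lesssim X^\epsilon X'^{1-\epsilon}$.

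Each gap is a diagonal of the square with boundary $t\pm iD(t)$. Let $f$ map the unit disc conformally onto this square, and $(-1,1)$ onto the gap. The function $(F\circ f)|f'|$ is at most the modulus of the outer function with the same boundary values. By the Fej\'er--Riesz inequality, the integral of $F$ over the gap is thus at most half of its integral over the boundary of the square. Summing over the gaps gives $X'\lesssim X+X^\epsilon X'^{1-\epsilon}$, hence $X'\lesssim X$.

The first bound follows because $F$ is at most the Poisson integral of its boundary values. The second follows from the first and the mean value inequality on the disc of radius $D(\zeta)$ around $\zeta$.
\end{proof}

\subsection{Homogeneity passes to smaller combs}

The first statement below is close to Andrievskii's description of uniformly perfect sets by John domains \cite{And}.

\begin{lemma}\label{Hered}
Let $E$ be $\delta$-homogeneous. There are $\kappa,\delta'\in(0,1]$, depending only on $\delta$, such that:
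\begin{enumerate}
\item two distinct slits of the periodic comb $\comb(E)$, with heights $h$ and $h'$, are at distance at least $\kappa\min(h,h')$;
\item every finite comb contained in $\comb(E)$ is the comb of a $\delta'$-homogeneous set.
\end{enumerate}
In particular all heights are at most $2\pi/\kappa$, and a disc with center $z\in\HH$ and radius $\frac\kappa8\im z$ meets at most one slit.
\end{lemma}

\begin{proof}
We work with periodic lifts, and $\omega$ denotes harmonic measure in $\HH$. For all $\zeta\in\HH$,
\begin{equation}\label{H}
\omega(\zeta,E)\gtrsim1-\sup_G\omega(\zeta,G),
\end{equation}
where $G$ runs over the gaps. Indeed, the left-hand side is $\gtrsim\im\zeta/D(\zeta)$ by \eqref{hom}. The right-hand side is $O(\im\zeta/D(\zeta))$, as one sees by taking the gap containing $\re\zeta$ when $D(\zeta)>2\im\zeta$. By conformal invariance, \eqref{H} also holds in $\HH\setminus\comb(E)$, with $\R$ in place of $E$ and the slits in place of the gaps.

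Consider a rectangle of width $b$ and height $Lb$ in $\HH\setminus\comb(E)$ whose vertical sides lie on two slits. Seen from its center, each of these slits has harmonic measure at least $\frac12-o(1)$ as $L\to\infty$. This contradicts \eqref{H} for some $L=L(\delta)\ge1$, which we fix.

Suppose now that two slits at distance $b$ both have height at least $h>2Lb$. Since there is no such rectangle, a slit of height greater than $h-Lb$ lies between them. It is within $b/2$ of one of them, and $h-Lb>2L(b/2)$. Iterating, we find infinitely many slits of height greater than $h-2Lb>0$ above a bounded interval, which is impossible. This proves the first statement with $\kappa=1/(2L)$, and the two consequences follow.

Let $E'$ be the set of a finite comb $\comb'\subset\comb(E)$. Take $\theta\in E'$ and $t>0$, and let $z=x+iy$ be the image of $\theta+it$ under the comb map of $E'$. A gap of $E'$ lies on one side of $\theta$, so each slit of $\comb'$ has harmonic measure at most $\frac12$ at $z$. The disc of radius $\kappa y/8$ around $z$ meets at most one slit. By Beurling's estimate, $\dist(z,\comb')\ge\eta y$ for some $\eta=\eta(\delta)\in(0,\kappa/8]$.

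One of the two points $z\pm\eta y/2$, say $z'$, is at distance at least $\eta y/2$ from $\comb(E)$. Seen from $z'$, any single slit has harmonic measure at most $1-\eta'$, with $\eta'>0$ depending only on $\eta$. This holds even after all other slits are erased. By \eqref{H}, the real line has harmonic measure $\gtrsim1$ at $z'$ in $\HH\setminus\comb(E)$, and hence in the larger domain $\HH\setminus\comb'$. Harnack's inequality transfers this bound to $z$.

Thus $\omega(\theta+it,E')\gtrsim1$ for all $\theta\in E'$ and $t>0$. The Poisson kernel is at most $1/(\pi t)$, and gives mass $O(1/M)$ to the complement of $(\theta-Mt,\theta+Mt)$. Choosing $M$ large in terms of $\delta$, we obtain \eqref{hom} for $E'$.
\end{proof}

\begin{remark}\label{H1}
Let $E$ be homogeneous. Apply Lemma \ref{Hardy} to $|k'|$ for the finite combs contained in $\comb(E)$. Here $X=4\pi$, so the bound is uniform. Passing to the limit, we see that $k'$ belongs to the Hardy space $H^1$ in the variable $e^{i\zeta}$. We recover the facts, due to \cite{JM}, that $\mu_E$ is absolutely continuous and that $2\sum h_j=\int_{\T\setminus E}|k'|<\infty$. Moreover $k$ is absolutely continuous on $\R$ and real on $E$, so $k'=\rho_E>0$ almost everywhere on $E$.
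\end{remark}

\end{document}
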